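# A short local convergence proof for a smoothing Levenberg-Marquardt method with an inactive or modified safeguard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Liu (2022) stated that their smoothing Levenberg-Marquardt method for the symmetric cone complementarity problem converges superlinearly for $\delta\in(0,2)$ and quadratically for $\delta=2$, given a globally Lipschitz Jacobian and a local error bound. A two-line argument shows that the first hypothesis is never satisfied, so the printed theorem is true but empty. We therefore assume both conditions only near the solution to which the iterates converge, and derive Q-order $1+\delta/2$ from one inequality, without auxiliary lemmas. The proof applies whenever the safeguard on the smoothing parameter eventually admits the unit step. This restriction is necessary for superlinear convergence, and a one-dimensional example shows that it can fail. After a small change of the safeguard, the same proof needs no such restriction.

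*Keywords:* complementarity problem; symmetric cone; Levenberg-Marquardt method; local error bound; rate of convergence

*MSC 2020:* 65K05, 90C33

## 1. Introduction

Let $\mathcal V\ne\{0\}$ be a Euclidean Jordan algebra with unit $e$ and cone of squares $\mathcal K$, and let $F\colon\mathcal V\to\mathcal V$ be continuously differentiable. The symmetric cone complementarity problem asks for a point $x$ with
$$x\in\mathcal K,\qquad F(x)\in\mathcal K,\qquad \langle x,F(x)\rangle=0. \tag{1.1}$$
For $z=(\varepsilon,x,y)$ in $D=\mathbb R_+\times\mathcal V\times\mathcal V$, put
$$H(z)=\begin{pmatrix}\varepsilon\\ y-F(x)\\ x+y-\sqrt{(x-y)^2+2\varepsilon e}\end{pmatrix},\qquad \Psi(z)=\tfrac12\|H(z)\|^2. \tag{1.2}$$
The zero set $\Omega$ of $H$ consists of the points $(0,x,F(x))$ for which $x$ solves (1.1).

Liu and Liu [9] apply to $H$ the Levenberg-Marquardt (LM) method with parameter $\mu_k=\|H(z^k)\|^\delta$, $\delta\in(0,2]$. Their line search contains a safeguard that keeps $\varepsilon$ positive. Their main result [9, Theorem 4.5] assumes that $H'$ is Lipschitz continuous on $D$, that the iterates converge to some $z^*\in\Omega$, and that $\|H\|$ gives an error bound near $z^*$. It concludes that the convergence is superlinear for $\delta<2$ and quadratic for $\delta=2$.

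The usual proof of such results is due to Yamashita and Fukushima [11]; see [5] for a survey. It is organized around $\operatorname{dist}(z^k,\Omega)$. One bounds $\mu_k$ on both sides by powers of this distance and estimates the step and the linearized residual separately. A second use of the error bound then gives a recursion for the distance, and acceptance of the step is checked by another calculation. This is the plan of [9, Section 4], and [1, Section 4] is similar. Passing from the distance to $\|z^k-z^*\|$ takes a further argument, such as [6, Lemma 8], which is absent from [9]. For unit steps and $\delta\in[1,2]$, Fan and Yuan [3] obtained quadratic convergence through a singular value decomposition; see also [2]. We do not pursue that sharper order.

We retain the basic device of [11], the comparison of the LM step with the step to a nearest solution, but measure everything against the residual. The error bound is then used once, and no recursion for the distance is needed. A single inequality controls the step, the new residual and the line search. Residual recursions and summation of steps are themselves known tools: see Marumo, Okuno and Takeda [10] for another LM rule, and Lee and Wright [8] for proximal Newton methods. The simplification lies in the steps that are removed.

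The statement in [9] also needs attention, and we separate three claims.

1. As printed, the theorem has a two-line proof, because its global Lipschitz hypothesis never holds (Proposition 2.1).
2. Assume the Lipschitz condition and the error bound only near $z^*$, which is all that [9, Section 4] uses. Then a run converging to $z^*$ has the stated rate if and only if the safeguard eventually admits the unit step (Theorem 4.2 and Proposition 4.3). The proof in [9] does not check this condition, and it can fail (Example 5.1).
3. Under the same local hypotheses, every run converging to $z^*$ has the stated rate if the safeguard is replaced by a reset of $\varepsilon$ (Theorem 4.2). The reset is a variant of the projected LM step of Kanzow, Yamashita and Fukushima [7].

Section 2 treats the printed statement. Section 3 describes the algorithms and records a conditional global result. Section 4 contains the main proof, which does not use that result. Examples and conclusions follow in Sections 5 and 6.

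## 2. Preliminaries

We use the Euclidean product norm on $\mathbb R\times\mathcal V\times\mathcal V$, and $\top$ denotes the adjoint. The square root is continuous on $\mathcal K$ and smooth on $\operatorname{int}\mathcal K$; see [4] for background. Hence $H$ is continuous on $D$ and continuously differentiable where $\varepsilon>0$, and $\Omega$ is closed.

If $H'$ is Lipschitz continuous on a bounded convex set $N$, then $H'$ is bounded there, $H$ is Lipschitz continuous there, and
$$H(w)=H(z)+H'(z)(w-z)+O(\|w-z\|^2)\quad\text{uniformly for } z,w\in N. \tag{2.1}$$

**Proposition 2.1.** *For no choice of $\mathcal V$ and $F$ is $H'$ Lipschitz continuous on $D$. Consequently, Theorems 3.4 and 4.5 of* [9]*, which assume this, hold as printed.*

Proof. The last component of $H(\varepsilon,0,0)$ is $-\sqrt{2\varepsilon}\,e$, whose derivative is unbounded for $0<\varepsilon\le1$. A Lipschitz continuous map is bounded on bounded sets. □

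The rest of the paper works with hypotheses that can be satisfied.

## 3. The LM algorithms and global convergence

Fix $\delta\in(0,2]$, $\varrho,\sigma\in(0,1)$ and a starting point $z^0$ with $\varepsilon_0>0$. Write $h_k=\|H(z^k)\|$, $J_k=H'(z^k)$ and $\mu_k=h_k^\delta$.

**Algorithm 1** (Liu and Liu [9]).

*Step 1.* Compute $\Delta z^k=(\Delta\varepsilon_k,\Delta x^k,\Delta y^k)$ from
$$(J_k^\top J_k+\mu_kI)\Delta z^k=-J_k^\top H(z^k). \tag{3.1}$$

*Step 2.* Let $\alpha_k$ be the largest $\alpha\in\{1,\varrho,\varrho^2,\dots\}$ for which $w=z^k+\alpha\Delta z^k$ passes the descent test
$$\Psi(w)\le\Psi(z^k)-\sigma\alpha\mu_k\|\Delta z^k\|^2 \tag{3.2}$$
and the safeguard
$$|\alpha\Delta\varepsilon_k|<\varepsilon_k. \tag{3.3}$$

*Step 3.* Take the accepted point $w$ as $z^{k+1}$ and return to Step 1.

**Algorithm 2.** Proceed as in Algorithm 1, but drop (3.3). Whenever the first coordinate of $w$ is not positive, reset it to $\varepsilon_k^2$ before testing (3.2).

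**Remark.**

(1) We omit the stopping test of [9], since the results concern infinite sequences. The exponent of $\varrho$ is called positive in [9], but the proof given there needs $\alpha_k=1$, so we allow the exponent $0$.

(2) Both algorithms are well defined. They keep $h_k\ge\varepsilon_k>0$, so (3.1) has a unique solution. This solution minimizes
$$\|H(z^k)+J_kd\|^2+\mu_k\|d\|^2 \tag{3.4}$$
over all $d$, and it satisfies $\langle\nabla\Psi(z^k),\Delta z^k\rangle\le-\mu_k\|\Delta z^k\|^2$. Thus all small $\alpha>0$ satisfy (3.2) and (3.3), and cause no reset.

The proof of the global result [9, Theorem 3.4] takes for granted that the last rejected step violates the descent test. With this made a hypothesis, the standard Armijo argument applies. Example 5.2 shows that the hypothesis cannot be omitted.

**Theorem 3.1.** *Let $\{z^k\}$ be generated by Algorithm 1, and let $H'$ be bounded and Lipschitz continuous on a convex set $S\subset D$ containing the iterates. Suppose that, for all large $k$ with $\alpha_k<1$, the trial point for $\alpha=\alpha_k/\varrho$ lies in $S$ and violates* (3.2)*. Then $J_k^\top H(z^k)\to0$.*

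Proof. Let $L>0$ be both a bound and a Lipschitz constant for $H'$ on $S$. The sequence $\{h_k\}$ is nonincreasing, and the claim is clear if $h_k\to0$. Otherwise $\mu_k\ge\bar\mu>0$ for all $k$.

With $M=L^2+Lh_0$ we have $\|\nabla\Psi(w)-\nabla\Psi(z^k)\|\le M\|w-z^k\|$ for $w\in S$. So a trial point in $S$ satisfies
$$\Psi(z^k+\alpha\Delta z^k)\le\Psi(z^k)-\alpha(\mu_k-M\alpha/2)\|\Delta z^k\|^2,$$
and it can violate (3.2) only if $\alpha>2(1-\sigma)\bar\mu/M$. Hence $\alpha_k$ is bounded away from zero, and summing (3.2) gives $\Delta z^k\to0$. By (3.1), $\|J_k^\top H(z^k)\|\le(L^2+\mu_0)\|\Delta z^k\|\to0$. □

## 4. Local convergence

Fix $z^*\in\Omega$. The following assumption consists of conditions (4.1) and (4.3) of [9].

**Assumption 4.1.** There are $b,r>0$ such that, on $N=\{z\in D:\|z-z^*\|\le b\}$, the map $H$ has a Lipschitz continuous derivative and
$$\operatorname{dist}(z,\Omega)\le r\|H(z)\|.$$

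The solution need not be isolated, and $H'(z^*)$ may be singular. The smoothness requirement holds if $F'$ is locally Lipschitz and $x^*+y^*\in\operatorname{int}\mathcal K$, because $H(z^*)=0$ gives $(x^*-y^*)^2=(x^*+y^*)^2\in\operatorname{int}\mathcal K$.

**Theorem 4.2.** *Let Assumption 4.1 hold and let $z^k\to z^*$. Suppose that $\{z^k\}$ is generated either by Algorithm 2, or by Algorithm 1 with*
$$|\Delta\varepsilon_k|<\varepsilon_k\quad\text{for all large }k. \tag{4.1}$$
*Then $\alpha_k=1$ for all large $k$, and*
$$\|z^{k+1}-z^*\|=O\big(\|z^k-z^*\|^{1+\delta/2}\big).$$
*In particular, the convergence is Q-superlinear for $\delta\in(0,2)$ and Q-quadratic for $\delta=2$.*

Proof. Take $k$ large and drop the index, writing $d=\Delta z^k$ and $s=H(z)+Jd$. Since $h\to0$ and $0<\delta\le2$, we have $h^2\le\mu\to0$.

Let $z+p$ be a point of $\Omega$ nearest to $z$. It lies in $N$, because $\|p\|\le\|z-z^*\|\to0$. The error bound gives $\|p\|\le rh$, so $H(z)+Jp=O(h^2)$ by (2.1). As $d$ minimizes (3.4),
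$$\|s\|^2+\mu\|d\|^2\le\|H(z)+Jp\|^2+\mu\|p\|^2=O(\mu h^2). \tag{4.2}$$
Thus $d=O(h)$ and $s=O(\sqrt\mu\,h)$.

Let $w$ be the trial point for $\alpha=1$. The first coordinate of $s$ is $\varepsilon+\Delta\varepsilon$, so a reset, if there is one, moves $z+d$ by at most $\varepsilon^2+\|s\|\le h^2+\|s\|=O(\sqrt\mu\,h)$. Hence $w-z=O(h)$, so $w\in N$, and (2.1) yields
$$H(w)=s+J(w-z-d)+O(h^2)=O(\sqrt\mu\,h).$$
Therefore $\Psi(w)+\sigma\mu\|d\|^2=O(\mu h^2)=o(\Psi(z))$, and $w$ passes (3.2). For Algorithm 1, (4.1) supplies (3.3). In both cases $\alpha_k=1$ and $z^{k+1}=w$.

We have shown that $z^{k+1}-z^k=O(h_k)$ and $h_{k+1}=O(h_k^{1+\delta/2})$. In particular, $h_{k+1}\le h_k/2$ for large $k$. Since $h_k=O(\|z^k-z^*\|)$,
$$\|z^{k+1}-z^*\|\le\sum_{j>k}\|z^{j+1}-z^j\|=O(h_{k+1})=O\big(\|z^k-z^*\|^{1+\delta/2}\big).\qquad\square$$

Condition (4.1) excludes only runs for which the conclusion is false.

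**Proposition 4.3.** *Let Assumption 4.1 hold. If a sequence generated by Algorithm 1 converges Q-superlinearly to $z^*$, then* (4.1) *holds.*

Proof. Estimate (4.2) does not depend on the line search, so $\Delta z^k=O(h_k)$ and $s=o(h_k)$. Superlinear convergence gives $\|z^k-z^*\|\le2\|z^{k+1}-z^k\|=O(h_k)$ for large $k$. Hence $h_{k+1}=O(\|z^{k+1}-z^*\|)=o(h_k)$. On the other hand, by (2.1),
$$H(z^{k+1})=(1-\alpha_k)H(z^k)+\alpha_ks+O(h_k^2)=(1-\alpha_k)H(z^k)+o(h_k).$$
So $\alpha_k\to1$, which forces $\alpha_k=1$ for large $k$. Now (3.3) is (4.1). □

**Remark.** Under Assumption 4.1, Algorithm 2 converges from every starting point with $\varepsilon_0>0$ sufficiently near $z^*$. Indeed, the one-step estimates in the proof of Theorem 4.2 are uniform near $z^*$, where they give $\|z^{k+1}-z^k\|\le ch_k$ and $h_{k+1}\le h_k/2$. Then $\|z^k-z^*\|+2ch_k$ does not increase, so the iterates stay near $z^*$ and their steps are summable. The limit is a point of $\Omega$ at which Assumption 4.1 again holds, so Theorem 4.2 applies there.

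## 5. Examples

Take $\mathcal V=\mathbb R$, $\mathcal K=\mathbb R_+$ and $F\equiv1$, with any admissible $\delta,\varrho,\sigma$. The only zero of $H$ is $z^*=(0,0,1)$. Formula (1.2) is analytic in a full neighborhood of $z^*$, and
$$H'(z^*)=\begin{pmatrix}1&0&0\\0&0&1\\-1&2&0\end{pmatrix}$$
is nonsingular. Thus Assumption 4.1 holds.

Let $d=(\Delta\varepsilon,\Delta x,\Delta y)$ be the LM step at $z=z^*+v$, where $v\ne0$ is small, and put $\gamma=\min\{1,\delta\}$. Since $H(z)=Jv+O(\|v\|^2)$, equation (3.1) gives $(J^\top J+\mu I)(d+v)=\mu v+O(\|v\|^2)$. Hence
$$d=-v+O(\|v\|^{1+\gamma}). \tag{5.1}$$
Equation (3.1) also says that $J^\top s=-\mu d$ for $s=H(z)+Jd$. Therefore $s=\mu\big(H'(z^*)^{-\top}v+o(\|v\|)\big)$, and the first coordinate of this relation is
$$\varepsilon+\Delta\varepsilon=\mu\big(\varepsilon+x/2+o(\|v\|)\big). \tag{5.2}$$

**Example 5.1** (Algorithm 1 can converge only linearly). Let $U$ be the closed ball of radius $1/2$ about $u^0=(1,-4,0)$. Consider $v=tu$ with $u\in U$ and $t>0$ small. All the following estimates are uniform in $u$.

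We have $\varepsilon\ge t/2$ and $\varepsilon+x/2\le-t/4$. By (5.2), $\Delta\varepsilon<-\varepsilon$, so the safeguard rejects $\alpha=1$. By (5.1),
$$|\varrho\Delta\varepsilon|=\varrho\varepsilon+o(t)<\varepsilon,\qquad \Psi(z+\varrho d)=\big((1-\varrho)^2+o(1)\big)\Psi(z),\qquad \mu\|d\|^2=o(\Psi(z)).$$
So $\alpha=\varrho$ is accepted. Again by (5.1), the next iterate is $z^*+(1-\varrho)tu^+$ with $\|u^+-u\|\le Ct^\gamma$, for a constant $C$.

Start at $z^0=z^*+t_0u^0$, with $t_0$ so small that these estimates hold for $t\le t_0$ and $C\sum_{k\ge0}\big((1-\varrho)^kt_0\big)^\gamma\le1/2$. By induction,
$$z^k=z^*+(1-\varrho)^kt_0u^k,\qquad u^k\in U,\qquad u^{k+1}-u^k\to0.$$
Thus $z^k\to z^*$ and $\|z^{k+1}-z^*\|/\|z^k-z^*\|\to1-\varrho>0$.

**Example 5.2** (Algorithm 1 can stall). Fix $\hat z=(0,-t,1)$ with $t>0$ small. At $\hat z$ we have $\nabla\Psi\ne0$, and $\Delta\varepsilon<0$ by (5.2). By continuity, there are $c,C>0$ and a closed ball $B$ about $\hat z$ on which $H$ is analytic, $\|\nabla\Psi\|\ge c$ and $\|d\|\le-C\Delta\varepsilon$.

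As long as $z^k\in B$, we get $\|z^{k+1}-z^k\|\le C(\varepsilon_k-\varepsilon_{k+1})$. So if $z^0=(\varepsilon_0,-t,1)$ with $\varepsilon_0>0$ small, the iterates stay within $(1+C)\varepsilon_0$ of $\hat z$ and never leave $B$. Hence $\|J_k^\top H(z^k)\|\ge c$ for all $k$, although $H'$ is bounded and Lipschitz continuous on $B\cap D$.

## 6. Conclusions

The printed convergence theorem of [9] holds because its global Lipschitz hypothesis cannot be met. Under local Lipschitz continuity of the Jacobian and a local error bound, the intended rate follows from the single estimate (4.2). It holds for exactly those runs of the original algorithm converging to $z^*$ in which the safeguard eventually admits the unit step. With the reset of Algorithm 2, it holds for every run converging to $z^*$. We make no global convergence claim for Algorithm 2.
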